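# Independent Local Tests for Linear Models with Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural equation model can be checked by testing the conditional independencies in a local Markov property. For a DAG these tests can be chosen to be independent, so that their p-values combine exactly. We ask whether this remains possible with correlated errors, and at what price. We show that a path diagram has a basis of vanishing partial correlations with independent tests if and only if it is Markov equivalent to a DAG. We then show that independence can be restored for every diagram. A true independence statement can be tested on almost all of $N$ observations so that a slightly smaller sample is left over, with the correct distribution and exactly independent of the p-value. For a fixed number of variables, resolving p-values down to $\varepsilon$ uses up $O(\sqrt{N\log(1/\varepsilon)})$ observations. This is optimal up to a constant factor.

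## 1 Introduction

A recursive linear structural equation model (SEM) with correlated errors is represented by an acyclic directed mixed graph (ADMG). The graph implies conditional independence relations, and a short list of them, called a basis, may imply all the rest. Kang and Tian [2005, 2009] used the composition axiom to obtain a basis with one relation per vertex for ADMGs without mixed directed cycles. Sadeghi and Lauritzen [2014] obtained one relation per missing edge for maximal ancestral graphs. For normal data, each relation has an exact $t$ or $F$ test.

The tests must then be combined. Shipley [2000] does this for DAGs with Fisher's statistic $-2\sum_i\log p_i$, whose $\chi^2$ distribution rests on the independence of the $p_i$. The method has been carried over to correlated errors [Shipley and Douma, 2021]. When tests are dependent, one usually turns to approximations [Brown, 1975] or conservative corrections [Drton and Perlman, 2007]. One can also divide the $N$ observations among the $K$ tests, leaving $N/K$ for each.

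Kang and Tian showed that, for their class of graphs, the local tests are as few as for a DAG. In this paper we ask whether they can also be made independent, as for a DAG. A better choice of partial correlations achieves this only for graphs that are already equivalent to DAGs. Randomization achieves it for every graph, with $N-o(N)$ observations for each test.

The closest construction that we know is the residual rotation of Lin *et al.* [2023] for undirected graphs, which resamples the data while holding a sufficient statistic fixed. That approach is not available here: even for $x\to w\leftarrow y$, the whole sample covariance matrix is minimal sufficient. Data thinning [Dharamshi *et al.*, 2025] splits a Wishart matrix into independent parts, but the parts share its degrees of freedom. The reusable holdout [Dwork *et al.*, 2015] uses noise to allow repeated use of a sample, with approximate guarantees.

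Section 2 collects the facts we use. In Section 3, we characterize the graphs with independent tests. In Section 4, we give the procedure that recycles a sample, together with a matching lower bound on its cost. Section 5 applies the procedure to linear SEMs, and Section 6 states what remains open.

## 2 Background

### 2.1 Notation and Definitions

Let $G$ be an ADMG on a set $V$ of $n$ vertices. We write pa, sp, an and de for parents, spouses, ancestors and descendants. A vertex is its own ancestor and descendant. We write $a\sim b$ if $a$ and $b$ are adjacent, and $a\ast\!\!\to b$ if $a\to b$ or $a\leftrightarrow b$. A *collider path* is a path all of whose interior vertices are colliders. Two graphs are *Markov equivalent* if they have the same m-separations.

A *maximal ancestral graph* (MAG) is an ADMG in which no vertex is an ancestor of one of its spouses and every non-adjacent pair is m-separated by some set. A MAG has at most one edge between two vertices.

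The statement $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$. Let $\mathcal M(G)$ be the set of positive definite $\Sigma$ for which $N(0,\Sigma)$ satisfies all the m-separations of $G$. We use three standard facts.

* **(F1)** $Z$ m-separates $X$ from $Y$ if and only if it separates them in the undirected graph on $\mathrm{an}(X\cup Y\cup Z)$ that joins the ends of every collider path within this set [Richardson, 2003]. In particular, a collider path from $x$ to $y$ within $\mathrm{an}(\{x,y\}\cup Z)$ prevents $Z$ from m-separating them.
* **(F2)** Every ADMG is Markov equivalent to a MAG [Richardson and Spirtes, 2002].
* **(F3)** Every linear SEM with path diagram $G$ and positive definite error covariance has its covariance matrix in $\mathcal M(G)$ [Koster, 1999]. For a DAG, a partial correlation vanishes for all parameter values only if the corresponding d-separation holds [Spirtes *et al.*, 1993].

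### 2.2 Bases and Their Tests

A *basis* for $G$ is a list of m-separations $I(\{x\},Z,Y)$ whose truth implies $\Sigma\in\mathcal M(G)$. It is *pairwise* if every $Y$ is a single vertex, so that it is a list of vanishing partial correlations $\rho_{xy.Z}$. If $G$ has no mixed directed cycle, the statements

$$I\big(\{x\},\ \mathrm{pa}(x),\ V\setminus(\mathrm{pa}(x)\cup\mathrm{de}(\{x\}\cup\mathrm{sp}(x)))\big),\qquad x\in V, \tag{1}$$

form a basis [Kang and Tian, 2005, Theorem 2]. Vacuous statements are omitted. If $G$ is a MAG, the statements

$$I\big(\{x\},\ \mathrm{an}(\{x,y\})\setminus\{x,y\},\ \{y\}\big),\qquad x\not\sim y, \tag{2}$$

form a basis [Sadeghi and Lauritzen, 2014, Theorem 3].

The data are $N\ge n$ independent rows from $N(0,\Sigma)$. An unknown mean can be removed at the cost of one row. The Gram matrix of the columns has the Wishart distribution $\mathcal W(N,\Sigma)$.

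For a statement $I(\{x\},Z,Y)$, let $R$ be the sample multiple correlation of $x$ with $Y$ given $Z$. When $Y=\{y\}$, this is $|r_{xy.Z}|$. Put $q=|Y|$, and let $k$ be the number of rows minus $|Z|$. If the statement is true, $R^2$ has the $\mathrm{Beta}(q/2,(k-q)/2)$ distribution. Let $\pi(t)$ be the null probability that $R>t$. We call $\pi(R)$ the *ordinary p-value*.

## 3 ADMGs with Independent Local Tests

**Theorem 1** *For an ADMG $G$ and any fixed $N\ge n$, the following are equivalent.*

*(a) $G$ is Markov equivalent to a DAG.*

*(b) $G$ has a pairwise basis whose ordinary p-values are mutually independent under every $\Sigma\in\mathcal M(G)$.*

*(c) $G$ has a pairwise basis in which any two ordinary p-values are independent under every $\Sigma\in\mathcal M(G)$.*

The proof uses two lemmas. The first turns independence into conditions on the graph and the separating sets.

**Lemma 1** *Let $G$ be a MAG with a basis as in (c). Then the basis contains a statement $I(\{x\},Z_{xy},\{y\})$ for every non-adjacent pair. With one such statement fixed for each pair, the following hold.*

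*(C1) If $b\sim c$ and $a$ is adjacent to neither, then $c\in Z_{ab}$ or $b\in Z_{ac}$.*

*(C2) There is no path $a\ast\!\!\to b\leftrightarrow c\leftarrow\!\!\ast\, d$ with $a\not\sim c$ and $b\not\sim d$.*

**Proof:** If a non-adjacent pair were missing from the basis, a covariance matrix in which only that pair is correlated would satisfy the basis and lie outside $\mathcal M(G)$.

We next compute three covariances. Start with data columns that are independent standard normal vectors in $\mathbb R^N$. For a set $S$ of columns, let $L(S)$ be the log-determinant of their Gram matrix. Writing unions by juxtaposition, the ordinary p-value is a strictly monotone function of

$$T_{xy.Z}=-\log(1-r_{xy.Z}^2)=L(Zx)+L(Zy)-L(Z)-L(Zxy).$$

The increment $L(Sx)-L(S)$ is the logarithm of a $\chi^2_{N-|S|}$ variable and is independent of all columns other than $x$. Adding columns in the order $S\cap S'$, $S\setminus S'$, $S'\setminus S$ gives

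$$\mathrm{Cov}(L(S),L(S'))=\nu(|S\cap S'|),\qquad \nu(j)=\sum_{i=0}^{j-1}\psi'\Big(\frac{N-i}{2}\Big),$$

where $\psi'$ is the trigamma function. Let $\Delta$ be the forward difference. Since $\psi'$ is strictly decreasing and strictly convex, $\Delta^2\nu$ and $\Delta^3\nu$ are positive. In each formula below, $Z$ and $Z'$ exclude the columns named in it, and $j=|Z\cap Z'|$. Expanding, we get

$$\mathrm{Cov}(T_{ac.Z},\,T_{ac.Z'})=\Delta^2\nu(j)>0, \tag{3}$$

$$\mathrm{Cov}(T_{ac.Zd},\,T_{cd.Z'a})=\Delta^3\nu(j)>0. \tag{4}$$

For the third covariance, replace column $b$ by $(a+c)/\sqrt2$. We claim that

$$\mathrm{Cov}(T_{ac.Zd},\,T_{bd.Z'})>0. \tag{5}$$

Let $\gamma_f(t)$ be the covariance of the log squared lengths of two standard normal vectors in $\mathbb R^f$ whose coordinates are paired with correlation $\sqrt t$. For half the squared lengths, the Laguerre polynomials $L_i^{(f/2-1)}$ are eigenfunctions of conditional expectation with eigenvalues $t^i$ [Kibble, 1941]. Their squared norms are $(f/2)_i/i!$, where $(\cdot)_i$ is the rising factorial. Their inner products with the logarithm are $-1/i$. Hence

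$$\gamma_f(t)=\sum_{i\ge1}\frac{(i-1)!}{i\,(f/2)_i}\,t^i .$$

Comparing terms shows that $g(f)=\gamma_f(1)-2\gamma_f(1/2)$ is strictly decreasing in $f$.

The left side of (5) is the sum of $(-1)^{|S|+|S'|}\mathrm{Cov}(L(ZdS),L(Z'S'))$ over $S\subseteq\{a,c\}$ and $S'\subseteq\{b,d\}$. Put $j'=j+1$ if $d\in S'$, and $j'=j$ otherwise. If $b\notin S'$, the covariance is $\nu(j')$ for each $S$, and these terms cancel. If $b\in S'$, add the $j'$ common columns first, then $S$ and $b$, and then the rest. The covariance is

* $\nu(j')$ if $S$ is empty;
* $\nu(j')+\gamma_{N-j'}(1/2)$ if $S$ is $\{a\}$ or $\{c\}$;
* $\nu(j')+\gamma_{N-j'}(1)$ if $S=\{a,c\}$, since $L$ is unchanged when $a,c$ are replaced by $(a\pm c)/\sqrt2$.

The total is $g(N-j-1)-g(N-j)>0$, which proves (5).

We now apply these formulas to limits of distributions in the model. To *move* a column $b$ to a standard normal vector $z$, set $b=\tau z+\sqrt{1-\tau^2}\,\eta$ with fresh noise $\eta$, and let $\tau\uparrow1$. For $\tau<1$, each distribution used below comes from an SEM on $G$ with only one or two nonzero edge parameters. It therefore lies in $\mathcal M(G)$ by (F3). The two statistics concerned converge almost surely, so their limits must be independent.

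If (C1) fails, move $b$ to $c$. The tests of the pairs $a,b$ and $a,c$ then contradict (3).

Suppose (C2) fails. By (F1), $b\notin Z_{ac}$ and $c\notin Z_{bd}$. Consider the tests of the pairs $a,c$ and $b,d$.

* If $d\notin Z_{ac}$ and $a\notin Z_{bd}$, move $b$ to $a$ and $d$ to $c$. This contradicts (3).
* If $d\in Z_{ac}$ and $a\in Z_{bd}$, move $b$ to $c$. This contradicts (4).
* If $d\in Z_{ac}$ and $a\notin Z_{bd}$, move $b$ to $(a+c)/\sqrt2$, using the edges $a\ast\!\!\to b\leftrightarrow c$. This contradicts (5).

The remaining case is the third one with the path reversed. ∎

Obstructions to DAG equivalence of the type (C2) appear in [Wermuth and Sadeghi, 2012] and [Evans, 2023]. The next lemma is close to those results. We prove it in the form that we need.

**Lemma 2** *Suppose that a MAG $G$ and a choice of m-separating sets $Z_{xy}$ for its non-adjacent pairs satisfy (C1) and (C2). Then $G$ is Markov equivalent to a DAG.*

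**Proof:** Let $\mathrm{in}(x)=\{x\}\cup\mathrm{pa}(x)\cup\mathrm{sp}(x)$.

*Step 1.* Let $a\ast\!\!\to s_1\leftrightarrow\cdots\leftrightarrow s_j\leftrightarrow x$ be a path with $a\not\sim x$ and with $s_i\to x$ for all $i<j$. We show that $a\ast\!\!\to s_j$.

By (F1), $s_j$ is neither in $Z_{ax}$ nor a parent of $a$. If $a\not\sim s_j$, then (F1) applied to the subpath ending at $s_j$ gives $x\notin Z_{as_j}$, contrary to (C1). So $a\sim s_j$, and the edge has an arrowhead at $s_j$.

It follows that

$$b\to d \text{ and } b\leftrightarrow c\leftrightarrow d\quad\Longrightarrow\quad \mathrm{in}(b)\subseteq\mathrm{in}(c)\cup\mathrm{in}(d). \tag{6}$$

Indeed, let $a\in\mathrm{in}(b)\setminus\{b,c\}$. If $a\sim d$, then $a\in\mathrm{in}(d)$, since $d\to a$ would make $b$ an ancestor of $a$. If $a\not\sim d$, the case $j=2$ above gives $a\in\mathrm{in}(c)$.

*Step 2.* Write $d\sqsubset c$ if $d\leftrightarrow c$ and $\mathrm{in}(d)\subsetneq\mathrm{in}(c)$. Suppose $b\to d\sqsubset c$. Then $b\in\mathrm{in}(c)$, so $b\to c$ or $b\leftrightarrow c$. In the second case (6) gives $\mathrm{in}(b)\subseteq\mathrm{in}(c)$. The inclusion is strict because $d\notin\mathrm{in}(b)$, so $b\sqsubset c$.

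Thus any cycle that uses both $\to$ and $\sqsubset$ can be shortened. Neither relation has a cycle on its own, so their union has none. We may therefore choose a vertex $x$ with no child and with no $s$ such that $x\sqsubset s$.

*Step 3.* We show that every vertex joined to $x$ by a collider path is adjacent to $x$. Otherwise, take a shortest collider path to $x$ from any vertex $a\not\sim x$. By minimality, and since $x$ has no child, the path has the form in Step 1. So $x$ has a spouse $s$ with $a\ast\!\!\to s$. Choose such a spouse that is not a parent of another such spouse.

Let $d\in\mathrm{in}(x)\setminus\{x,s\}$. Condition (C2), applied to $a\ast\!\!\to s\leftrightarrow x\leftarrow\!\!\ast\, d$, gives $s\sim d$. Suppose $s\to d$. Then $d\leftrightarrow x$, because $s$ is not an ancestor of $x$. By (6), $a\in\mathrm{in}(x)\cup\mathrm{in}(d)$, so $a\ast\!\!\to d$. This contradicts the choice of $s$. Hence $d\in\mathrm{in}(s)$. Since $a\in\mathrm{in}(s)\setminus\mathrm{in}(x)$, we obtain $x\sqsubset s$, contrary to the choice of $x$.

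*Step 4.* By Step 3 and (F1), the neighbors of $x$ m-separate it from all other vertices. Delete $x$ from the graph and from the sets $Z_{ab}$. The hypotheses of the lemma still hold, and the m-separations of the smaller graph hold in $G$. Repeat until no vertex is left, and direct every edge toward the endpoint deleted first. This gives a DAG $H$ with the adjacencies of $G$, whose ordered local Markov statements are m-separations of $G$. As m-separation is a semi-graphoid [Sadeghi and Lauritzen, 2014], every d-separation of $H$ holds in $G$. So $\mathcal M(G)\subseteq\mathcal M(H)$.

For the converse, the SEMs on $G$ and $H$ have the same number of parameters. At the point with zero coefficients and identity error covariance, the parametrization of $G$ has an injective derivative, since each parameter moves a different entry of $\Sigma$. The parameters of $H$ are recovered smoothly from $\Sigma$ by regression. By the inverse function theorem, $\mathcal M(G)$ therefore contains the image of an open set of parameters of $H$. Each m-separation of $G$ gives polynomial equations in these parameters. They hold on an open set and hence everywhere, so the separation holds in $H$ by (F3). ∎

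**Proof of Theorem 1:** Clearly (b) implies (c). By (F2) and the two lemmas, (c) implies (a).

That (a) implies (b) is the classical step-down argument. Fix a consistent ordering of the DAG. For each $x$, let $y_1,\dots,y_q$ be its predecessors that are not parents, and test $x$ against $y_i$ given $\mathrm{pa}(x)\cup\{y_1,\dots,y_{i-1}\}$. By contraction these statements form a basis.

Given the columns preceding $x$, its residual on $\mathrm{pa}(x)$ is a spherical normal vector. In Gram–Schmidt coordinates $z_1,\dots,z_k$, the $i$th test has

$$1-r^2=\frac{z_{i+1}^2+\dots+z_k^2}{z_i^2+\dots+z_k^2}.$$

These ratios are independent beta variables, and their joint distribution does not depend on the preceding columns. ∎

As an example, take the SEM of [Kang and Tian, 2005, Section 5]. It has $e\to d$, edges from $d$ to each of $a,b,c$, and correlated errors among $a,b,c$. Their basis is $\{\rho_{ae.d},\rho_{be.d},\rho_{ce.d}\}$. As the error correlations tend to one, the three p-values coincide, and the size of Fisher's 5% test tends to $e^{-12.59/6}\approx12\%$. This graph is equivalent to a DAG, and $\{\rho_{ae.d},\rho_{be.ad},\rho_{ce.abd}\}$ removes the problem.

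No such repair exists for $a\to b\leftrightarrow c\leftarrow d$, which has no mixed directed cycle but violates (C2). Here the tests of $\{\rho_{ad},\rho_{ac.d},\rho_{bd.a}\}$ are asymptotically independent, because the products $ad$, $a\epsilon_c$ and $d\epsilon_b$ are uncorrelated. So Theorem 1 cannot be obtained from limiting covariances.

## 4 Recycling the Sample

Fix a statement $I(\{x\},Z,Y)$ and write $N=M+m$, with $M\ge n$. A *recycling test with cost $m$* is a randomized procedure that turns $N$ observations into a number $p$ and a matrix $W'$, without knowledge of $\Sigma$. Whenever the statement is true, it must satisfy

$$p\text{ is uniform on }(0,1),\qquad W'\sim\mathcal W(M,\Sigma),\qquad p\text{ and }W'\text{ are independent.} \tag{7}$$

Sample splitting satisfies (7), with $p$ computed from $m$ rows. We show that $p$ can instead be the ordinary p-value of the $M$ rows.

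Let $P=\{x\}\cup Y$ and $Q=V\setminus(Z\cup P)$. Let $W$ be the Gram matrix of the first $M$ rows, and let $\overline W$ be the Schur complement of $W_{ZZ}$ in $W$. Define

$$A=\overline W_{PP},\qquad B=A^{-1}\overline W_{PQ},\qquad D=\overline W_{QQ}-B^\top AB .$$

The tuple $(W_{ZV},A,B,D)$ determines $W$, and its four parts can be varied separately. Let $A_\Sigma,B_\Sigma,D_\Sigma$ be the same functions of $\Sigma$, and put $k=M-|Z|$. By [Muirhead, 1982, Theorem 3.2.10], the parts $W_{ZV}$, $(A,B)$ and $D$ are independent, with

$$A\sim\mathcal W(k,A_\Sigma),\qquad B\mid A\sim N(B_\Sigma,\ A^{-1}\otimes D_\Sigma). \tag{8}$$

Write $A_{Yx}=R\,A_{xx}^{1/2}A_{YY}^{1/2}\omega$, where $\omega$ is a unit vector. If the statement is true, $R$ is independent of $(A_{xx},A_{YY},\omega)$, by the spherical symmetry of the residual of $x$. Let $A(t)$ denote $A$ with $R$ replaced by $t\in[0,1)$.

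The last $m\ge|Z|+2|P|$ rows form a reserve $\tilde X$. Compute $\tilde A$ and $\tilde B$ from its Gram matrix as above. Let $O$ be a matrix of $|P|$ orthonormal columns orthogonal to the columns of $\tilde X_{Z\cup P}$, chosen as a measurable function of those columns. Put $\Xi=O^\top\tilde X_Q$.

The procedure has a parameter $0<\varepsilon\le1/20$ and three steps.

1. Compute the ordinary p-value $u=\pi(R)$ of $W$, and draw an independent uniform variable $U$. Set
$$p^*=\begin{cases}\max(u,\ \varepsilon^2/U)&\text{if }U\ge\varepsilon^2,\\ U&\text{otherwise,}\end{cases}\qquad u^*=\frac{uU}{p^*},\qquad A^*=A(\pi^{-1}(u^*)).$$

2. If $-\tilde A\prec A^*-A\prec\tilde A$ in the positive definite order, set $(A',p)=(A^*,p^*)$. Otherwise set $(A',p)=(A,U)$. In both cases $A'\prec A+\tilde A$.

3. Set
$$B'=(A+\tilde A)^{-1}(AB+\tilde A\tilde B)+\big(A'^{-1}-(A+\tilde A)^{-1}\big)^{1/2}\,\Xi .$$
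Return $p$ and the matrix $W'$ with parts $(W_{ZV},A',B',D)$.

Typically, Step 1 reports the observed p-value and writes a simulated one into the sample in its place. The coefficients $B$ then have the wrong variance for the new sample, and Step 3 uses the reserve to correct it. Step 2 is an acceptance rule of Metropolis type. Degrading an estimator to reach a prescribed variance is an old device [Stein, 1945].

**Theorem 2** *The procedure satisfies (7). Moreover, there is an absolute constant $C$ with the following property. Put $\ell=\log(1/\varepsilon)$ and $s=|Z|+|Y|$. If*

$$M\ge C(s+\ell)\qquad\text{and}\qquad m\ge C\big(s+\sqrt{M\ell}\big), \tag{9}$$

*then for every positive definite $\Sigma$, whether or not the statement is true,*

$$P_\Sigma\big(\max(p,\varepsilon)\ne\max(u,\varepsilon)\big)\le5\varepsilon. \tag{10}$$

**Proof:** Suppose first that the statement is true, so that $u$ and $U$ are independent and uniform. Put $F=-\log U$ and $T=-\log(uU)$. Given $T$, the variable $F$ is uniform on $[0,T]$.

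The map $(u,U)\mapsto(u^*,p^*)$ preserves $T$. It replaces $F$ by $\min(T,2\ell)-F$ if $F\le2\ell$, and fixes $F$ otherwise. It is therefore a measure-preserving involution.

Condition on $A_{xx},A_{YY},\omega,W_{ZV},D$ and the reserve. The involution reverses the sign of $A^*-A$, so it preserves the acceptance region of Step 2. Applying it only on that region still preserves measure. Hence

$$(W_{ZV},A',D,p)\quad\text{has the same distribution as}\quad(W_{ZV},A,D,U). \tag{11}$$

Now condition on $W_{ZV},A,D,U$ and $\tilde X_{Z\cup P}$, which determine the left side of (11). The matrices $B,\tilde B,\Xi$ are then independent and normal. Their means are $B_\Sigma,B_\Sigma,0$, their row covariances are $A^{-1},\tilde A^{-1},I$, and each has column covariance $D_\Sigma$. So the first term of $B'$ has mean $B_\Sigma$ and row covariance $(A+\tilde A)^{-1}$, and

$$B'\sim N(B_\Sigma,\ A'^{-1}\otimes D_\Sigma).$$

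With (8) and (11), this shows that $(W',p)$ is distributed as $(W,U)$, which is (7).

Next let $\Sigma$ be arbitrary and assume (9). Outside an event of probability at most $5\varepsilon$,

$$\varepsilon\le U\le1-\varepsilon,\qquad u\le1-\varepsilon,\qquad A\preceq4MA_\Sigma,\qquad \tilde A\succeq\tfrac m8A_\Sigma. \tag{12}$$

The bound on $u$ holds because the test statistic is conditionally noncentral $F$, so $u$ is stochastically no larger than a uniform variable. For the matrix bounds, the largest and smallest singular values of a standard normal $j\times|P|$ matrix lie within $\sqrt{|P|}+\sqrt{2\ell}$ of $\sqrt j$, with failure probability at most $\varepsilon$ on each side [Davidson and Szarek, 2001, Theorem II.13]. Use the upper bound with $j=k$ and the lower bound with $j=m-|Z|\ge m/2$.

On (12) we have $\varepsilon^2/U\le\varepsilon$, so $\max(p^*,\varepsilon)=\max(u,\varepsilon)$. It remains to show that Step 2 accepts. Note that $u^*\le U\le1-\varepsilon$ and $|\log(u^*/u)|\le2\ell$.

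The null density of $\operatorname{artanh}R$ at $z>0$ is proportional to $(\tanh z)^{q-1}(\cosh z)^{-(k-q)}$. This is log-concave, and hence so is its survival function. Therefore

$$z(t)=\operatorname{artanh}\pi^{-1}(e^{-t})$$

is increasing and concave. Both $-\log u$ and $-\log u^*$ are at least $t_0=-\log(1-\varepsilon)$, and $t_0\le\ell$. By concavity,

$$\big|\operatorname{artanh}\pi^{-1}(u^*)-\operatorname{artanh}R\big|\le z(t_0+2\ell)-z(t_0)\le z(3\ell)-z(t_0)=:h .$$

The null distribution of $R$ is that of the length of the first $q$ coordinates of a uniform unit vector in $\mathbb R^k$. This length is a 1-Lipschitz function with mean at most $\sqrt{q/k}$. By concentration on the sphere, it deviates from its mean by more than $t$ with probability at most $2e^{-c_0kt^2}$, for an absolute $c_0>0$ [Vershynin, 2018, Theorem 5.1.4]. So $\pi^{-1}(\varepsilon^3)$ and $\pi^{-1}(1-\varepsilon)$ are both within $O(\sqrt{\ell/k})$ of the mean. For large $C$, both are at most $1/2$, and

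$$h\le C_1\sqrt{\ell/M}\le1/2,$$

where $C_1$ is an absolute constant that does not depend on $C$.

After its two diagonal blocks are standardized, $A(t)$ becomes $I+tJ$. The matrix $J$ does not depend on $t$, and its eigenvalues lie in $\{-1,0,1\}$. The derivatives of $\log(1\pm\tanh z)$ are bounded by 2 in absolute value, so $e^{-2h}A\preceq A^*\preceq e^{2h}A$. By (9) and (12), for $C>128C_1$,

$$\pm(A^*-A)\preceq4hA\prec\frac{m}{32M}A\preceq\tilde A .$$

Thus Step 2 accepts. ∎

The bound (10) involves no condition on the eigenvalues of $\Sigma$, and the cost does not depend on the number of variables outside the statement.

If $Q$ is empty, no reserve is needed: exchanging $u$ and $U$ already gives (7). As soon as one variable lies outside the statement, a cost is unavoidable.

**Theorem 3** *Suppose $Q\ne\emptyset$. Let $\Sigma$ be any positive definite matrix, and let $\rho$ be its multiple correlation of $x$ with $Y$ given $Z$. For every $N$ and every $\alpha\in(0,1)$, every recycling test with cost $m$ satisfies*

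$$P_\Sigma(p\le\alpha)\ \le\ \alpha\left(\frac{1+\rho}{1-\rho}\right)^{m/2}.$$

**Proof:** Let $\bar x$ be the standardized population residual of $x$ on $Z$. Let $\bar y$ be a standardized linear combination of the residuals of $Y$ on $Z$ that has correlation $\rho$ with $\bar x$. The residuals of $Y$ are spanned by $\bar y$ and variables $y_2,\dots,y_q$ that are uncorrelated with both $\bar x$ and $\bar y$. Put

$$v=\frac{\bar x-\bar y}{\sqrt{2(1+\rho)}},\qquad \sigma^2=\mathrm{Var}(v)=\frac{1-\rho}{1+\rho}.$$

Let $w$ be the standardized residual of some variable of $Q$ on $Z\cup P$. Complete $(v,w)$ to a linear coordinate system by a vector $o$ uncorrelated with both. The span of $o$ contains $Z$, $\bar x+\bar y$ and $y_2,\dots,y_q$.

Define two normal distributions $P_+$ and $P_-$ as follows. The vector $o$ keeps its distribution and stays independent of $(v,w)$, while

$$v\sim N(0,1),\qquad w\mid v\sim N(\pm\theta v,1),\qquad \theta^2=\sigma^{-2}-1 .$$

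Under either distribution, $\bar x-\bar y$ and $\bar x+\bar y$ have equal variances, so $\bar x$ is uncorrelated with $\bar y$. It also remains uncorrelated with $Z$ and $y_2,\dots,y_q$. So the statement is true under $P_\pm$. Multiplying the densities of one observation gives

$$\sqrt{f_+f_-}=\sigma f_\Sigma. \tag{13}$$

Let $\mu_\pm$ be the joint distribution under $P_\pm$ of the $N$ rows and the auxiliary randomness, restricted to the event $p\le\alpha$. By (13), their Hellinger affinity is

$$\int\sqrt{d\mu_+\,d\mu_-}=\sigma^NP_\Sigma(p\le\alpha).$$

By (7), the images of $\mu_\pm$ under the map to $W'$ are $\alpha$ times the Wishart distributions of $M$ rows from $P_\pm$. By sufficiency and (13), these images have affinity $\alpha\sigma^M$. A measurable map cannot decrease the affinity, by the Cauchy–Schwarz inequality. Hence $\sigma^NP_\Sigma(p\le\alpha)\le\alpha\sigma^M$. ∎

**Corollary 1** *There are absolute constants $c,C'>0$ such that, if $|Y|=1$, $Q\neq\emptyset$, $\varepsilon\le1/20$ and $M\ge C'(s+\ell)$, every recycling test that satisfies (10) for all $\Sigma$ has $m\ge c\sqrt{M\ell}$.*

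**Proof:** Since $\pi(t)\le(1-t^2)^{(k-1)/2}$, we have $u\le\varepsilon$ whenever $R\ge\sqrt{2\ell/(k-1)}$. Also $R\ge\rho-O(k^{-1/2})$ with probability at least $3/4$, uniformly in $\Sigma$. So there is an absolute $C_2$ for which $\rho=C_2\sqrt{\ell/M}$ gives $P_\Sigma(u\le\varepsilon)\ge3/4$. For large $C'$, this $\rho$ is at most $1/2$.

By (10), $P_\Sigma(p\le\varepsilon)\ge1/2$. Theorem 3 now gives

$$2m\rho\ge m\operatorname{artanh}\rho\ge\log\frac1{2\varepsilon}\ge\frac\ell2 .$$

∎

Thus, for a single partial correlation with $Q\ne\emptyset$ and $|Z|=O(\sqrt{M\ell})$, the least possible cost is of order exactly $\sqrt{M\log(1/\varepsilon)}$.

## 5 Applications in Testing Path Diagrams

Take any basis for $G$, with $K$ statements in a fixed order. Divide the rows into a main block of size $M$ and $K$ reserves of size $m$. Apply the procedure of Section 4 to the statements in turn. Each test receives a new reserve and the matrix returned by the previous test.

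**Theorem 4** *Let $M\ge n$ and $m\ge2n$.*

*(a) For every $\Sigma\in\mathcal M(G)$, the values $p_1,\dots,p_K$ are independent and uniform. In particular, $-2\sum_i\log p_i$ has exactly the $\chi^2_{2K}$ distribution.*

*(b) Suppose that (9) holds for every statement. Let $\Sigma\notin\mathcal M(G)$, and let $j$ be the index of the first false statement. Let $u_1,\dots,u_j$ be the ordinary p-values from $j$ independent samples, each of size $M$. Then the distributions of $(\max(p_i,\varepsilon))_{i\le j}$ and $(\max(u_i,\varepsilon))_{i\le j}$ are within $5\varepsilon$ in total variation.*

**Proof:** Suppose the first $i$ statements are true. By (7) and induction, $p_1,\dots,p_i$ are independent and uniform. Moreover, the current matrix has distribution $\mathcal W(M,\Sigma)$ and is independent of them and of the unused reserves. Taking $i=K$ gives (a). Taking $i=j-1$ and applying (10) to the $j$th test gives (b). ∎

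The length of the basis determines how many observations are lost. For a graph without mixed directed cycles, the basis (1) has $K\le n$, and we can take

$$N-M=O\big(n^2+n\sqrt{N\ell}\big).$$

Each test then works with $(1-o(1))N$ observations whenever $n^2\ell=o(N)$, even if $n$ grows with $N$. Dividing the sample among $n$ tests would leave $N/n$ for each. For a general ADMG, (F2) and the basis (2) give the same conclusion whenever $n^4\ell=o(N)$.

For a fixed graph, take $\varepsilon=1/N$. The total loss is $O(\sqrt{N\log N})$, and Fisher's test has exactly its nominal size. Against any fixed $\Sigma\notin\mathcal M(G)$, part (b) shows that $p_j\to0$ in probability, so the power tends to one.

## 6 Conclusion

Independent partial correlation tests characterize DAG models among ADMG models. For all other path diagrams, exact independence can be obtained by recycling the sample, and the cost of recycling after one partial correlation test is determined up to a constant factor.

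The procedure is randomized and depends on the order of the statements. We make no claim about the p-values that follow the first false statement. The constants have not been optimized, so the gain over sample splitting is established only for large samples. The lower bound concerns a single recycling test, and we do not know whether several tests can share one reserve.
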